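# Acceleration of the Bregman Proximal Point Algorithm with an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether Güler's acceleration survives when a method can compute Bregman proximal points but has no access to the gradient of the kernel. The kernels are defined on the whole space and have Hessians between $L^{-1}$ and $L$. If the Hessian is Hölder continuous with exponent $\nu>1/2$, a single-loop scheme attains Güler's rate $O((\sum_{k\le N}\sqrt{c_k})^{-2})$ for arbitrary proximal parameters $c_k$. For every $\nu>0$, a nested scheme with bounded parameters attains $N^{-2+o(1)}$. Both results are dimension-free and require bounds on the constants and on the initial distance. Without a bound on the Hölder constant, such rates are impossible. For every $L>1$, any deterministic method with bounded parameters has worst-case error at least of order $N^{-\beta(L)}$ in dimension proportional to $N$, where $\beta(L)<2$ and $\beta(L)\to1$ as $L\to\infty$.

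## 1. Introduction

This paper has two aims. The first is to show that Güler's acceleration [1] carries over to Bregman proximal steps whose kernel $h$ is unknown, provided that $\nabla^2h$ is bounded above and below and Hölder continuous. The second is to show that the two-sided bound alone is not enough.

The question comes from the scheme of Hamdi, Noor and Mukheimer [2]. Its auxiliary sequence is driven by the displacement $x^{k+1}-y_k$ of the proximal step, rather than by the subgradient that this step produces. The scheme still evaluates $\nabla h$ and $\nabla h^*$ at auxiliary points, but it leads one to ask whether displacements alone suffice. General-purpose accelerators of EM and majorization algorithms face the same question: they are given only a fixed-point map [3], and that map is a proximal mapping for a nonquadratic distance [4].

For kernels with Hessians between $L^{-1}$ and $L$, we prove the following.

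- If $\nabla^2h$ is $\nu$-Hölder with $\nu>1/2$, affine combinations of proximal points attain Güler's rate for every parameter sequence (Theorem 4.1). With restarts, they find a sharp minimum of known modulus in finitely many steps whenever $\sum\sqrt{c_k}=\infty$ (Theorem 4.3).
- For every $\nu>0$, $N$ steps with bounded parameters give an error of order $N^{-2}\exp(C(\log\log N)^2)$ (Theorem 4.5).
- With no bound on the Hölder constant, no deterministic method with bounded parameters has a dimension-free rate better than $N^{-\beta(L)}$. Here $\beta(L)<2$ for all $L>1$, and $\beta(L)=1+O(1/\log L)$ for large $L$ (Theorem 5.1).

The lower bound uses one smooth kernel for the whole run. On the same class of kernels, access to $\nabla h$ restores the rate $N^{-2}$ for every $L$.

## 2. Preliminaries

We consider
$$f_*:=\min\{f(x):x\in\mathbb R^n\},\tag{2.1}$$
where $f$ is closed, proper and convex, and has a minimizer $x^*$ with $\|x^0-x^*\|\le R$. The Bregman distance and proximal mapping are
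$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad Q_c(y)=\arg\min_x\{f(x)+c^{-1}D_h(x,y)\}.\tag{2.2}$$
We always assume that $h\in C^2(\mathbb R^n)$ and
$$L^{-1}\mathrm{Id}\preceq\nabla^2h(x)\preceq L\,\mathrm{Id}\quad\text{for all }x.\tag{2.3}$$
For the upper bounds we also assume, for some $0<\nu\le1$, that
$$\|\nabla^2h(x)-\nabla^2h(x')\|\le H\|x-x'\|^\nu\quad\text{for all }x,x'.\tag{2.4}$$
We write $\|x\|_M^2=\langle Mx,x\rangle$ and $\gamma_k=\sum_{i=1}^k\sqrt{c_i}$, with $\gamma_0=0$.

The iteration $x^k=Q_{c_k}(x^{k-1})$ has error $O(1/\sum c_k)$ [5]. For quadratic $h$, Güler [1] obtained $O(1/\gamma_N^2)$. This rate is asserted for Bregman kernels in [2], but the estimate-sequence inequality on which the argument rests is not verified there, and we do not use it. Yan and He [6, Theorem 4.1] proved the rate under a triangle scaling condition implied by (2.3). Their method uses $\nabla h$, as do the related methods in [7–10]. The lower bounds in [11, 12] concern gradient oracles and kernels without a uniform bound (2.3), and they hold even when $\nabla h$ is available.

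A displacement may also be viewed as a subgradient in a varying metric, or as a subgradient with a relative error. The acceleration results of [13] require summable changes of the metric, and those of [14] require the relative error to be small in terms of the conditioning of $f$. Neither is assumed here. Knyazev and Lashuk [15] showed that a varying preconditioner can slow the conjugate gradient method to the rate of steepest descent.

**Definition 2.1.** A *call* at $y$ with parameter $c$ returns $x=Q_c(y)$, together with $f(x)$, $f(y)$, $h(x)$, $h(y)$ and $D_h(x,y)$. A *blind method* is a deterministic algorithm that accesses $f$ and $h$ only through calls. It may know the constants of the problem class.

Our algorithms use only the point $x$. The lower bound permits all the listed values.

**Lemma 2.2.** *Let $M(x,y)=\int_0^1\nabla^2h(x+s(y-x))\,ds$.*

*(i) $x=Q_c(y)$ if and only if $\nabla h(y)-\nabla h(x)=M(x,y)(y-x)$ belongs to $c\,\partial f(x)$.*

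*(ii) If $x=Q_c(y)$, then $c(f(x)-f_*)+D_h(x,y)\le D_h(x^*,y)-D_h(x^*,x)$.*

*(iii) Let $x=Q_c(y)$, and let $x'$ be the proximal point for the kernel $\frac12\|\cdot\|_M^2$, where $M$ is symmetric with spectrum in $[1/L,L]$. Then*
$$\|x-x'\|\le L\|M(x,y)-M\|\min\{\|y-x\|,\|y-x'\|\}.$$

*Proof.* Part (i) is the optimality condition, and (ii) is the three-point inequality [5]. For (iii), put $\bar M=M(x,y)$. Monotonicity of $\partial f$ gives $\langle\bar M(y-x)-M(y-x'),x-x'\rangle\ge0$. The first argument equals both $M(x'-x)+(\bar M-M)(y-x)$ and $\bar M(x'-x)+(\bar M-M)(y-x')$, which gives the two bounds. □

Section 3 presents the single-loop algorithm, Section 4 the upper bounds, and Section 5 the lower bound.

## 3. Extragradient Algorithm

A dyadic interval of level $l\ge0$ has the form $[i2^{-l},(i+1)2^{-l})$ with $i\in\mathbb Z$. Put $\pi_l=(l+1)/(l+2)$. For $s\ne t$, let $\pi(s,t)=\pi_l$, where $l$ is the largest level at which $s$ and $t$ share an interval. If there is no such level, let $\pi(s,t)=0$.

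**Algorithm 3.1.** (i) Choose $x^0$ and $\rho\ge1$.

(ii) Given $c_k>0$, $k\ge1$, compute
$$\alpha_k=1-\frac{\gamma_{k-1}^3}{\gamma_k^3},\qquad t_k=\rho\log\frac{\gamma_{k-1}+\gamma_k}2,\qquad B_k=25\exp\frac{\lfloor t_k\rfloor}{\rho}.$$

(iii) Compute
$$\begin{aligned}v_k&=x^0-\sum_{i<k}\pi(t_i,t_k)\Delta_i,&y_k&=(1-\alpha_k)x^{k-1}+\alpha_kv_k,\\ x^k&=Q_{c_k}(y_k),&\Delta_k&=\frac{\alpha_k\gamma_k^3}{B_kc_k}(y_k-x^k).\end{aligned}\tag{3.1}$$

**Remark 3.2.** The point $v_k$ is a convex combination of auxiliary sequences of Güler's type, the $l$th of which is reset to $x^0$ whenever $t_k$ enters a new interval of level $l$. This creates dissipation on every time scale, which absorbs the variation of the unknown metric. The exponent $1/2$ arises below as it does for Young's integral [16] and in non-autonomous maximal regularity [17].

**Lemma 3.3.** *Let $\nu>1/2$. There is $\Omega_0=\Omega_0(L,\nu)>0$ with the following property. Let $t_1<\dots<t_N<t$ lie in one interval of level $0$. Let $M_k$ be symmetric matrices with spectra in $[1/L,L]$ and $\|M_i-M_k\|\le\Omega_0|t_i-t_k|^\nu$. For any vectors $z,\Delta_1,\dots,\Delta_N$, put $z(s)=z-\sum_{t_i<s}\pi(t_i,s)\Delta_i$. Then*
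$$\sum_{k=1}^N\Big(\langle M_k\Delta_k,z(t_k)\rangle-\tfrac12\|\Delta_k\|_{M_k}^2\Big)+\frac{\|z(t)\|^2}{2L}\le2L\|z\|^2.\tag{3.2}$$

*Proof.* Choose a level $D$ that separates all the points $t_1,\dots,t_N,t$. Let $\mathcal F$ consist of the dyadic intervals of level at most $D$ that contain some $t_i$ and lie to the left of $t$. All have level at least $1$.

For an interval $I$ containing some $t_i$, let $S_I=\sum_{t_i\in I}\Delta_i$. Let $z_I=z(t_i)$ for the first such point, and $M_I=M_i$ for the last. Define
$$P_I(M,\pi)=\langle MS_I,z_I\rangle-\tfrac\pi2\|S_I\|_M^2,\qquad w_l=\pi_l-\pi_{l-1}=\frac1{(l+1)(l+2)}.$$
The $k$th summand of (3.2) is at most $P_I(M_I,\pi_D)$, where $I\ni t_k$ has level $D$.

Let $I\in\mathcal F$ have level $l$. If its halves $I_-$ and $I_+$ both belong to $\mathcal F$, then $z_{I_+}=z_I-\pi_lS_{I_-}$. Hence, for $l<D$, $P_I(M,\pi_l)$ is the sum of $P_J(M,\pi_l)$ over the halves $J\in\mathcal F$ of $I$.

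If $\hat I$ is the parent of $I$, then $\|M_I-M_{\hat I}\|\le\Omega_l:=\Omega_02^{-\nu(l-1)}$. Take $\Omega_0$ so small that $\Omega_l\le w_l/(2L)$ for all $l\ge1$. Then
$$\begin{aligned}P_I(M_I,\pi_l)-P_I(M_{\hat I},\pi_{l-1})&\le-\frac{w_l}{2L}\|S_I\|^2+\Omega_l\|S_I\|\|z_I\|+\frac{\Omega_l}2\|S_I\|^2\\&\le-\frac{w_l}{8L}\|S_I\|^2+\frac{2L\Omega_l^2}{w_l}\|z_I\|^2.\end{aligned}\tag{3.3}$$

Put $\mathcal D=\sum_{I\in\mathcal F}w_{l(I)}\|S_I\|^2$. The vector $z-z_I$ is a combination, with coefficients in $[0,1]$, of vectors $S_J$ with $J\in\mathcal F$, at most one from each level $1,\dots,l$. Thus $\|z_I\|^2\le Cl^4(\|z\|^2+\mathcal D)$ with an absolute constant $C$. There are at most $2^l$ intervals of level $l$, and $\sum_l l^62^{(1-2\nu)l}<\infty$. For small $\Omega_0$, the last terms of (3.3) therefore sum to at most $(\|z\|^2+\mathcal D)/(8L)$.

Let $J_1,\dots,J_r$ be the maximal intervals of $\mathcal F$, from left to right. Their levels $l_a$ increase, and each of their parents contains both $t_N$ and $t$. Summing (3.3) over $\mathcal F$ bounds the sum in (3.2) by
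$$\sum_{a=1}^rP_{J_a}(M_N,\pi_{l_a-1})+\frac{\|z\|^2}{8L}.$$
Put $z_0=z$ and $z_a=z_{a-1}-\pi_{l_a-1}S_{J_a}$. Then $z_{J_a}=z_{a-1}$, $z_r=z(t)$, and
$$P_{J_a}(M_N,\pi_{l_a-1})=\frac{\|z_{a-1}\|_{M_N}^2-\|z_a\|_{M_N}^2}{2\pi_{l_a-1}}.$$
The numbers $\pi_{l_a-1}$ increase and lie in $[1/2,1)$. These terms consequently sum to at most $L\|z\|^2-\|z(t)\|^2/(2L)$. □

## 4. Main Results

### 4.1. Güler's Rate

**Theorem 4.1.** *Assume (2.3) and (2.4) with $\nu>1/2$. There is a constant $C(L,\nu)$ such that, if $\rho\ge\max\{1,C(L,\nu)H^{2/\nu}R^2\}$, Algorithm 3.1 satisfies*
$$f(x^N)-f_*\le\frac{100\rho LR^2}{\big(\sum_{k=1}^N\sqrt{c_k}\big)^2}\tag{4.1}$$
*for every sequence $c_k>0$ and every $N\ge1$.*

*Proof.* Write $F_k=f(x^k)-f_*$, $M_k=M(x^k,y_k)$ and $a_k=\alpha_k\gamma_k^3$. Directly from the definitions,
$$\sqrt{c_k}\,\gamma_k^2\le a_k\le3\sqrt{c_k}\,\gamma_k^2,\qquad\tfrac92\gamma_k\le B_k\le25\gamma_k.$$
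In particular, $\|y_k-x^k\|\le25\alpha_k\|\Delta_k\|$. The subgradient $g_k=M_k(y_k-x^k)/c_k$ satisfies $a_kg_k=B_kM_k\Delta_k$. By convexity,
$$\begin{aligned}\gamma_k^3F_k-\gamma_{k-1}^3F_{k-1}&\le a_k\langle g_k,v_k-x^*\rangle-\gamma_k^3\langle g_k,y_k-x^k\rangle\\&\le B_k\Big(\langle M_k\Delta_k,v_k-x^*\rangle-\tfrac12\|\Delta_k\|_{M_k}^2\Big),\end{aligned}\tag{4.2}$$
where $\gamma_0^3F_0$ is read as zero.

Put $V=250L^3\sqrt\rho\,R$. We prove by induction that
$$\|v_k-x^*\|+25\|\Delta_k\|\le V.\tag{4.3}$$
Suppose this holds for $k\le N$. Each $x^k$ is then a convex combination of $x^{k-1}$ and a point within distance $V$ of $x^*$. Hence $\|x^k-x^*\|\le V$, and both $x^k$ and $y_k$ are within $2\alpha_kV$ of $x^{k-1}$.

Call a set of indices with the same $\lfloor t_k\rfloor$ an *epoch*. Let $i<k\le N$ lie in one epoch, and put $\bar\gamma_k=(\gamma_{k-1}+\gamma_k)/2$. Since $\gamma_k-\gamma_{i-1}\le2(\bar\gamma_k-\bar\gamma_i)$,
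$$\sum_{j=i}^k\alpha_j\le\frac{6(\bar\gamma_k-\bar\gamma_i)}{\bar\gamma_i}\le\frac{12(t_k-t_i)}\rho.$$
It follows that $\|M_i-M_k\|\le H(24V/\rho)^\nu|t_i-t_k|^\nu$. The condition on $\rho$ makes the coefficient at most $\Omega_0$.

Now sum (4.2) and apply Lemma 3.3 in each epoch, with $z=x^0-x^*$. In the last epoch take $t=t_{N+1}$ if this point belongs to it. Otherwise $v_{N+1}=x^0$. The values of $B_k$ in the epochs up to the $N$th step sum to at most $B_N/(1-e^{-1/\rho})\le2\rho B_N$. We obtain
$$\gamma_N^3F_N\le4\rho LR^2B_N,\qquad\frac{\gamma_N^3F_N}{B_{N+1}}+\frac{\|v_{N+1}-x^*\|^2}{2L}\le5\rho LR^2.\tag{4.4}$$
The second inequality also holds for $N=0$, and it gives $\|v_{N+1}-x^*\|\le\sqrt{10\rho}\,LR$. Since $F_{N+1}\ge0$, (4.2) then gives $\|\Delta_{N+1}\|\le3\sqrt{10\rho}\,L^3R$. This proves (4.3) for $N+1$. The first inequality of (4.4) is (4.1). □

**Remark 4.2.** The proof uses only symmetry, two-sided bounds and Hölder continuity of $M(x,y)$. It therefore also covers proximal terms $d(x,y)$ with $\nabla_xd(y,y)=0$, provided that $\nabla_x^2d$ satisfies (2.3) and is jointly $\nu$-Hölder with $\nu>1/2$.

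### 4.2. Finite Convergence

Ferris [18] proved finite termination of the proximal point method at sharp minima. A standard restart argument gives the following accelerated form. Let $X^*$ denote the set of minimizers.

**Theorem 4.3.** *Under the assumptions of Theorem 4.1, suppose that $f-f_*\ge\tau\operatorname{dist}(\cdot,X^*)$ for a known $\tau>0$. For any prescribed parameters $c_k$, a restarted version of Algorithm 3.1 stops at a point of $X^*$ no later than the first $N$ with $\gamma_N\ge100L\sqrt{\rho R/\tau}$.*

*Proof.* Outside $X^*$, every subgradient has norm at least $\tau$. By Lemma 2.2, the subgradient produced by $Q_c(y)$ has norm at most $L^2\operatorname{dist}(y,X^*)/c$. Hence $Q_c(y)\in X^*$ if $c>L^2\operatorname{dist}(y,X^*)/\tau$.

Put $R_j=2^{-j}R$ and $T_j=L\sqrt{200\rho R_j/\tau}$. Stage $j\ge0$ starts within $R_j$ of $X^*$ and runs Algorithm 3.1 until its own sum of the $\sqrt{c_k}$ reaches $T_j$. By (4.1), it ends within $R_{j+1}$ of $X^*$. If a parameter with $\sqrt{c_k}\ge T_j$ arrives, we instead apply it at the starting point of the stage, obtain a minimizer, and stop. As long as this has not happened, $\gamma_N<2\sum_jT_j<100L\sqrt{\rho R/\tau}$. □

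### 4.3. Arbitrary Hölder Exponents

For smaller $\nu$ we simulate long proximal steps by short ones. Nested acceleration goes back to [1, 19], and acceleration of local solvers to [20]. Here the inner problems live in ever smaller balls, where the kernel is ever closer to a quadratic.

An *$(r,\sigma)$-solver* for the parameter $\lambda$ is a procedure built from predetermined affine combinations and calls with parameters at most $1$. Whenever $\|y-Q_\lambda(y)\|\le r$, it must return $Q_\lambda(y)$ with error at most $\sigma\|y-Q_\lambda(y)\|$. For $\lambda\le1$, one call is an exact solver.

**Lemma 4.4.** *Assume (2.3) and (2.4). There is $C_1=C_1(L,H)\ge1$ with the following property. Let $\lambda>1$, $\alpha\le1/2$ and $r^\nu\le\sigma\le\alpha/C_1$. Suppose every parameter at most $\alpha^2\lambda$ has a $(C_1\alpha r,\sigma)$-solver with at most $P$ calls, where $P\ge1$. Then every parameter at most $\lambda$ has an $(r,C_1\sigma)$-solver with at most $C_1P\alpha^{-1}\log(2\lambda)\log(1/\sigma)$ calls.*

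*Proof.* It suffices to treat $\lambda$ itself. Fix $y$ with $\|y-Q_\lambda(y)\|\le r$. In the analysis we use the inner product defined by $\nabla^2h(y)$, with norm $|\cdot|$ and quadratic proximal mappings $J_\mu$. Put $d=|y-J_\lambda y|$. Recall that $|y-J_\mu y|$ is nondecreasing in $\mu$.

By Lemma 2.2(iii), the displacements of $Q_\mu$ and $J_\mu$ are comparable, with constants depending only on $L$. Together with (2.4), that lemma yields $\bar\sigma=C(L,H)\sigma$ with the following properties when $C_1$ is large.

- We have $\bar\sigma\le\alpha/100$.
- For $\mu\le\lambda$, we have $|Q_\mu(y)-J_\mu y|\le\bar\sigma d$.
- If $\mu\le\alpha^2\lambda$, $|z-y|\le60d$ and $|z-J_\mu z|\le51\alpha d$, the given solver returns $J_\mu z$ with error at most $\bar\sigma|z-J_\mu z|$.

We start with one call at $y$, with a parameter $2^{-i}\lambda\in(1/2,1]$, and then double the parameter $i$ times. It remains to show that an approximation of $J_{\lambda'/2}y$ with error at most $\alpha d$ can be turned into an approximation of $\bar x=J_{\lambda'}y$ with error at most $40\bar\sigma d\le\alpha d$.

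Let $\tilde x_0=\tilde x_{-1}$ be the given approximation, and put $\mu=\alpha^2\lambda'$. For $k\ge1$, let $\tilde x_k$ be the solver's output for the parameter $\mu$ at
$$y_k=\tilde x_{k-1}+(1-\alpha)^2(\tilde x_{k-1}-\tilde x_{k-2})+\alpha^2(y-\tilde x_{k-1}).$$
Define $x_0=x_{-1}=J_{\lambda'/2}y$, $x_k=J_\mu y_k$ and $v_k=x_{k-1}+(x_k-x_{k-1})/\alpha$. Then
$$y_k=(1-\alpha)x_{k-1}+\alpha\big((1-\alpha)v_{k-1}+\alpha y\big)+e_k,$$
where $|e_k|\le2|\tilde x_{k-1}-x_{k-1}|+|\tilde x_{k-2}-x_{k-2}|$.

Put $\bar g=(y-\bar x)/\lambda'$ and $G(x)=f(x)-f(\bar x)-\langle\bar g,x-\bar x\rangle\ge0$. The subgradient $g_k=(y_k-x_k)/\mu$ satisfies
$$\alpha\lambda'(g_k-\bar g)=W_k-(v_k-\bar x),\qquad W_k=(1-\alpha)(v_{k-1}-\bar x)+e_k/\alpha.$$
Convexity gives $G(x_k)-(1-\alpha)G(x_{k-1})\le\alpha\langle g_k-\bar g,v_k-\bar x\rangle$. Therefore
$$p_k^2:=2\lambda'G(x_k)+|v_k-\bar x|^2\le2\lambda'(1-\alpha)G(x_{k-1})+|W_k|^2.$$
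With $D_k=|y_k-x_k|$, this yields
$$p_k\le(1-\alpha/2)p_{k-1}+|e_k|/\alpha,\qquad D_k\le2\alpha p_{k-1}+2|e_k|+\alpha^2d.\tag{4.5}$$
The subgradient inequality at $x_0$ gives $G(x_0)\le6d^2/\lambda'$, so $p_0\le4d$.

Put $u_k=(1-\alpha/4)^kd$. We claim that, for $k\ge1$,
$$p_k\le20u_k+12\bar\sigma d,\qquad D_k\le50\alpha u_k+2\alpha^2d,\qquad|x_k-\bar x|\le30u_k+12\bar\sigma d.\tag{4.6}$$
These bounds imply $D_k\le51\alpha d$ and $|y_k-y|\le60d$, so the $k$th use of the solver is valid. For $k=1,2$ we have $|e_k|\le3\alpha d$, whence $p_k\le10d$ and $D_k\le21\alpha d$. For $k\ge3$ the induction hypothesis gives $|e_k|\le\bar\sigma(200\alpha u_k+6\alpha^2d)$. Substitution in (4.5), with $\bar\sigma\le\alpha/100$, proves the first two bounds. The third follows from $x_k=(1-\alpha)x_{k-1}+\alpha v_k$.

After $\lceil4\alpha^{-1}\log(30/\bar\sigma)\rceil$ steps, (4.6) gives $|\tilde x_k-\bar x|\le40\bar\sigma d$. Finally, $J_\lambda y$ is within $\bar\sigma d$ of $Q_\lambda(y)$. □

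**Theorem 4.5.** *Assume (2.3) and (2.4) with any $0<\nu\le1$. For every $c>0$ and $N\ge3$, there is a blind method making at most $N$ calls, with parameters at most $c$, whose output satisfies*
$$f(\hat x)-f_*\le\frac{R^2}{cN^2}\exp\big(C(\log\log N)^2\big).\tag{4.7}$$
*The constant $C$ depends only on $L$, $\nu$ and $HR^\nu$.*

*Proof.* By scaling, take $c=R=1$. Let $\lambda=2^\ell$ with $\ell$ large, and put $r=\ell^{-2/\nu}$.

We first construct solvers. Starting from $(\lambda_0,r_0)=(\lambda,r)$, set
$$\alpha_j=\max\{r_j^{\nu/2},\tfrac12\lambda_j^{-1/2}\},\qquad\lambda_{j+1}=\alpha_j^2\lambda_j,\qquad r_{j+1}=C_1\alpha_jr_j,$$
and stop at the first $J$ with $\lambda_J\le1$. Then $\prod_j\alpha_j^{-1}\le2\sqrt\lambda$, and $r_j\ge r\lambda^{-1/2}$ for $j<J$. For $j<J-1$ we have $r_{j+1}\le r_j^{1+\nu/4}$ and $C_1r_{j+1}^\nu\le r_j^\nu$. In particular, $J\le C\log\ell$.

Apply Lemma 4.4 for $j=J-1,\dots,0$, using the accuracy $r_j^\nu$. Every parameter at most $\lambda$ then has an $(r,\sigma)$-solver with $\sigma=C_1\ell^{-2}$ and at most
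$$2\sqrt\lambda\,(C\ell^2)^J\le\sqrt\lambda\exp\big(C(\log\ell)^2\big)\tag{4.8}$$
calls.

Next define $G_\mu(y)=\min_x\{\mu(f(x)-f_*)+D_h(x,y)\}$, so that $G_{2\mu}\le2G_\mu$. If $G_\mu(y)\le r^2/(2L)$, the solver is valid at $y$. Let $y^+$ be its output and $x=Q_\mu(y)$. For large $\ell$ we have $D_h(x,y^+)\le\frac12D_h(x,y)$, and so
$$G_\mu(y^+)\le G_\mu(y)-\tfrac12D_h(x,y),\qquad G_{\mu/2}(y^+)\le\tfrac12G_\mu(y).\tag{4.9}$$
As long as $D_h(x^*,y)\le L$, Lemma 2.2(ii) also gives
$$G_\mu(y)\le D_h(x^*,y)-D_h(x^*,y^+)+C\sigma\|y-x\|.\tag{4.10}$$

Starting at $x^0$, perform $m=\lceil8L^2/r^2\rceil$ steps $y\mapsto y^+$ for each of $\mu=1,2,4,\dots,\lambda$. The first stage is exact. In a later stage that starts with $G_\mu\le r^2/(2L)$, (4.9) gives $\sum\|y-x\|^2\le2r^2$. The error terms in (4.10) therefore sum to at most $C\sigma$ per stage, and to at most $C\sigma\ell\le L/2$ overall. Since $D_h(x^*,x^0)\le L/2$, the bound $D_h(x^*,y)\le L$ persists. Summing (4.10) shows that each stage ends with $G_\mu\le2L/m\le r^2/(4L)$, as the next stage requires.

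Finally, perform one step for each of $\mu=\lambda,\lambda/2,\dots,2,1$. The last step is exact, so (4.9) gives $f(\hat x)-f_*\le1/\lambda$. The number of solver uses is polynomial in $\ell$. Taking the largest affordable $\lambda$ in (4.8) proves (4.7) for large $N$. For the remaining $N$, use one call and enlarge $C$. □

## 5. Lower Bound on the Convergence Rate

**Theorem 5.1.** *For every $L>1$ there are $\beta=\beta(L)<2$ and constants $c_L,n_L>0$ with the following property. Let $N\ge1$, $n\ge n_LN$ and $R,c>0$. For every blind method in $\mathbb R^n$ making at most $N$ calls with parameters at most $c$, there are a convex piecewise affine $f$ with a minimizer within $R$ of $x^0$, and a kernel $h\in C^\infty$ satisfying (2.3), such that the output obeys*
$$f(\hat x)-f_*\ge c_L\frac{R^2}{cN^\beta}.\tag{5.1}$$
*One can take $\beta(L)=1+O(1/\log L)$ as $L\to\infty$.*

We use a resisting oracle in the manner of Nemirovski and Yudin [21], revealing one affine piece per call. Groups of consecutive pieces share a direction, which brings the minimizer closer than in the classical example. The kernel hides each shared direction until the method has passed the corresponding group. The main task is to do this for all groups with a single kernel.

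By translation and scaling, we may take $x^0=0$ and $c=1$, and choose $R$ as a function of $N$ and $L$. In this section $C$ denotes absolute constants.

### 5.1. The Objective

Fix an integer $m\ge2$ and $0<\delta\le\delta_0$, where $\delta_0$ is a small absolute constant. Put
$$\mu=\frac1{m-1},\qquad b=1+\frac1{\mu+\delta^2},\qquad\varepsilon_j=b^{-(j-1)/2},\qquad T_j=\varepsilon_jm^j.$$
Then $3/2\le b<m$. Let $D$ be the least integer with $m^D\ge2(N+1)$.

Let $\mathcal T$ be the tree of $m$-adic subintervals of $\{1,\dots,m^D\}$. A node of height $j$ has $m^j$ elements. For an internal node $I$, let $I^-$ be its first child and $I^+=I\setminus I^-$. Attach orthonormal vectors $e_I$ to the nodes, and write $\xi_I=\langle e_I,\xi\rangle$. Their positions in $\mathbb R^n$ will be chosen during the run.

For a constant $K=K(m,\delta)$ fixed below, define
$$g_i=e_{\{i\}}+\delta\sum_{I:\,i\in I^+}\varepsilon_{j(I)}e_I,\qquad f(x)=\max\Big\{-Km^D,\ \max_i\big(\langle g_i,x\rangle-Ki\big)\Big\}.\tag{5.2}$$
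For a leaf put $z_I=e_I$. For a node of height $j\ge1$ put
$$p_I=\varepsilon_j\sum_{J\text{ child of }I,\ J\ne I^-}z_J,\qquad z_I=z_{I^-}+\frac{\mu p_I+\delta e_I}{\varepsilon_j(\mu+\delta^2)}.$$
Clearly $\|g_i\|\le2$. Induction on the height gives $\|z_I\|^2=b^j$, $\|p_I\|^2=1/\mu$, and
$$\langle z_I,g_i\rangle=\mathbf 1_{i\in I},\qquad\langle e_I,g_i\rangle=\delta\langle p_I,g_i\rangle=\delta\varepsilon_j\mathbf 1_{i\in I^+}.\tag{5.3}$$
Thus $f_*=-Km^D$ is attained at $-Km^Dz_{\rm root}$, whose norm is $R:=Km^Db^{D/2}$.

**Lemma 5.2.** *Let $\mathcal A$ be a set of internal nodes with distinct heights. Write $v=v'+v''$, where $v'$ is the projection of $v$ onto $\operatorname{span}\{e_I:I\in\mathcal A\}$. Then*
$$\mu\sum_{I\in\mathcal A}\langle p_I,v\rangle^2\le C\big(\mu\|v'\|^2+\|v''\|^2\big).$$

*Proof.* Disjoint nodes give orthogonal vectors. If $J\subsetneq I$ have heights $j'<j$, the restriction of $p_I/\varepsilon_j$ to the subtree of $J$ is $z_J$ times a number in $[0,1]$. Hence
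$$|\langle p_I,p_J\rangle|\le\mu^{-1}b^{-(j-j')/2},\qquad|\langle p_I,e_J\rangle|\le b^{-(j-1-j')/2}.$$
Also, $\langle p_I,e_J\rangle=0$ unless $J\subsetneq I$. Since $b\ge3/2$, Schur's test gives $\sum\langle p_I,v''\rangle^2\le C\mu^{-1}\|v''\|^2$ and $\sum\langle p_I,v'\rangle^2\le C\|v'\|^2$. □

### 5.2. The Kernel

A *profile* of height $j$ is a smooth function $\psi(s,a,a')$ on $\mathbb R^3$, supported in $\{a\ge10T_j,\ a'\le4T_j\}$, with $|\psi|\le2\delta T_j$ and $\|\nabla\psi\|\le3\delta$.

**Lemma 5.3.** *For such a profile, with $T=T_j$, there is a smooth function $\phi(u,\omega)$ on $\mathbb R^3\times\mathbb R$ such that:*

*(i) $\frac12\omega^2+\phi(u,\omega)\ge0$, with equality when $\omega=\psi(u)$;*

*(ii) $\|\nabla\phi\|\le C\delta T$ and $\|\nabla^2\phi\|\le C\delta$;*

*(iii) $\phi(u,\omega)=0$ when $\operatorname{dist}(u,\operatorname{supp}\psi)>T$.*

*Proof.* Let $\eta$ be a mollifier supported in the unit ball. Let $\theta$ be a smooth function supported in $[-1,1]$ with $\theta(0)=1$. Put
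$$\Psi(u,t)=\theta(t/T)\int\psi(u-tw)\eta(w)\,dw.$$
Then $|\Psi|\le C\delta T$ and $\|\nabla\Psi\|\le C\delta$. Moving one derivative onto the mollifier gives $|t|\,\|\nabla^2\Psi\|\le C\delta$.

For small $\delta$, the equation $\omega=t+\Psi(u,t)$ has a unique smooth solution $t(u,\omega)$. Implicit differentiation gives $\|\nabla(t-\omega)\|\le C\delta$ and $|t|\,\|\nabla^2t\|\le C\delta$. Moreover, $t=0$ when $\omega=\psi(u)$. We have $t=\omega$ when $|t|>T$ or $\operatorname{dist}(u,\operatorname{supp}\psi)>T$. The function $\phi=\frac12(t^2-\omega^2)$ has the stated properties. □

Fix a smooth compactly supported function $q$ on $\mathbb R$ with $q(x)=-x^2/2$ on $[-1,1]$ and $q''\ge-1$. Fix a smooth $\zeta:\mathbb R^2\to[0,1]$ with bounded derivatives, equal to $1$ on $\{a\ge10,\ a'\le4\}$ and supported in $\{a\ge9,\ a'\le5\}$.

Let $\mathcal S\subset\mathcal T$ be closed under taking descendants. Suppose each internal node $I\in\mathcal S$ has a profile $\psi_I$, with corresponding function $\phi_I$. List the nodes in preorder, so that $I$ is followed by its strict descendants and then by the nodes lying to its right. We define functions $\Gamma_I(\xi)$, $I\in\mathcal S$, in the reverse of this order.

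For a leaf, $\Gamma_I=\frac12\xi_I^2$. For an internal node of height $j$, let $U_I$ be the sum of the $\Gamma_J$ over all $J\in\mathcal S$ following $I$. Let $U_I'$ be the sum over those lying to the right of $I$. With $T=T_j$ and $\kappa_j=\delta\mu\varepsilon_j$, set
$$a_I=\sqrt{T^2+\kappa_j^2U_I},\qquad a_I'=\sqrt{T^2+\kappa_j^2U_I'},\qquad u_I=(\langle p_I,\xi\rangle,a_I,a_I'),$$
$$\Gamma_I=\tfrac12\xi_I^2+\mu\,\phi_I(u_I,\xi_I)+(1-\mu)T^2\zeta(a_I/T,a_I'/T)\,q(\xi_I/T).\tag{5.4}$$
The quantities $U_I,U_I',a_I,a_I'$ also make sense for $I\notin\mathcal S$.

The function $\frac12\xi_I^2+T^2\zeta q$ is nonnegative. It vanishes when $\xi_I=\psi_I(u_I)$, because then either $\xi_I=0$, or $\zeta=1$ and $|\xi_I|\le T$. With Lemma 5.3(i), this shows that
$$\Gamma_I\ge0,\qquad\text{and}\qquad\Gamma_I=0,\ \nabla\Gamma_I=0\quad\text{when }\xi_I=\psi_I(u_I).\tag{5.5}$$
Put $\Phi_{\mathcal S}=\sum_{I\in\mathcal S}\Gamma_I$. This smooth function depends only on the coordinates in $\mathcal S$, and it vanishes at the origin together with its gradient. Let $C_0=\frac32(1+\max q'')$.

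**Lemma 5.4.** *On the span of the coordinates in $\mathcal S$,*
$$(1-C\delta)\mu\,\mathrm{Id}\preceq\nabla^2\Phi_{\mathcal S}\preceq(1+C\delta)\big(1+(1-\mu)\max q''\big)\mathrm{Id},\tag{5.6}$$
*where $C\delta_0\le1/2$. In particular, the spectrum lies in $[\mu/2,C_0]$.*

*Proof.* We use induction on $|\mathcal S|$. For $I\in\mathcal S$, each of $U_I,U_I'$ equals $\Phi_{\mathcal S'}$ for a smaller set $\mathcal S'$ closed under taking descendants. It is thus nonnegative with Hessian bounded by $C_0$, so $\|\nabla U_I\|^2\le2C_0U_I$. Consequently
$$\|\nabla a_I\|\le C\kappa_j,\qquad\|\nabla^2a_I\|\le C\kappa_j^2/T_j,\tag{5.7}$$
and the same holds for $a_I'$.

Fix $\xi$, and let $\mathcal A$ be the set of internal nodes of $\mathcal S$ with $a_I\ge9T_j$ and $a_I'\le5T_j$. For all other nodes, $\Gamma_I=\frac12\xi_I^2$ near $\xi$. If $J$ has the same height as $I$ and lies to its right, then $U_J\le U_I'$, so $a_J\le a_I'$. Hence $\mathcal A$ contains at most one node of each height.

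For $I\in\mathcal A$, Lemma 5.3(ii) and (5.7) give
$$\nabla^2\Gamma_I[v,v]=\big(1+(1-\mu)\zeta q''\big)v_I^2+O\big(\delta\mu\langle p_I,v\rangle^2+\delta\mu v_I^2+\kappa_j\|v\|^2\big).$$
The coefficient of $v_I^2$ lies between $\mu$ and $1+(1-\mu)\max q''$. The main terms of all nodes therefore sum to at least $\mu\|v'\|^2+\|v''\|^2$. By Lemma 5.2 and $\sum_j\kappa_j\le C\delta\mu$, the errors sum to at most $C\delta(\mu\|v'\|^2+\|v''\|^2)$. The constant $C$ involves only $C_0$ and the fixed auxiliary functions, so the induction closes for small $\delta_0$. □

Let $P_{\mathcal S}$ be the projection onto $\operatorname{span}\{e_I:I\in\mathcal S\}$. We define $h_{\mathcal S}$ as the convex conjugate of
$$\xi\mapsto\Phi_{\mathcal S}(\xi)+\tfrac12\|\xi-P_{\mathcal S}\xi\|^2.$$
The final kernel will be $h=h_{\mathcal T}$. It is $C^\infty$ by Lemma 5.4 and the inverse function theorem.

### 5.3. Proof of Theorem 5.1

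Take $K=160C_0m/(\delta\mu^{3/2})$. We may assume that the method makes exactly $N$ calls.

*Step 1: the answers.* Let $\mathcal S_k$ consist of the leaves $1,\dots,k$ and the internal nodes with $\max I<k$. Write $P_k=P_{\mathcal S_k}$. When the $k$th query $y_k$ arrives, choose the new vectors $e_I$, $I\in\mathcal S_k$, orthogonal to $y_1,\dots,y_k$ and to all vectors chosen before. At the end, choose the remaining vectors orthogonal also to $\hat x$. Dimension $(4m+1)(N+1)$ suffices.

The profile $\psi_I$ is fixed just after call $\min\{\max I,N\}$, lower nodes first, by the rule in Step 3. We answer call $k$ with the data of the pair
$$f_k(x)=\max_{i\le k}\big(\langle P_kg_i,x\rangle-Ki\big),\qquad h_k=h_{\mathcal S_k}.$$
The resulting point $x^k$ satisfies $x^k-y_k\in\operatorname{range}P_k$. Both points are orthogonal to every $e_I$ with $I\notin\mathcal S_k$.

Put $\xi=P_k\nabla h_k(y_k)$ and $\xi'=P_k\nabla h_k(x^k)$. Then
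$$\xi-\xi'=c_kP_kg,\tag{5.8}$$
where $g$ is a convex combination of the $g_i$, $i\le k$, that are active in $f_k$ at $x^k$. In particular, $\|x^k-y_k\|\le2C_0<K$.

Since $P_kg_k=e_{\{k\}}$ is orthogonal to $y_k$, the $k$th piece exceeds $-K(k+1)$ at both $x^k$ and $y_k$. A piece with $i>k$ equals $-Ki$ at these points. Thus $f=f_k$ at both points, and $g\in\partial f(x^k)$.

*Step 2: lifting the dual points.* Extend $\xi$ to a vector $\hat\xi$ indexed by all of $\mathcal T$. On leaves outside $\mathcal S_k$ put $\hat\xi_I=0$. On internal nodes outside $\mathcal S_k$, in order of increasing height, put
$$\hat\xi_I=\psi_I\big(\langle p_I,\hat\xi\rangle,a_I(\xi),a_I'(\xi)\big),$$
where $a_I,a_I'$ are computed from $\mathcal S_k$. Define $\hat\xi'$ in the same way.

Use (5.5) and induction in reverse preorder. At $\hat\xi$, each term $\Gamma_I$ of $\Phi_{\mathcal T}$ with $I\notin\mathcal S_k$ vanishes with its gradient. Each other term has the same value and gradient as in $\Phi_{\mathcal S_k}$. Therefore
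$$\Phi_{\mathcal T}(\hat\xi)=\Phi_{\mathcal S_k}(\xi),\qquad\nabla\Phi_{\mathcal T}(\hat\xi)=P_ky_k,$$
and likewise for $\hat\xi'$ and $x^k$.

It follows that $h(y_k)$, $h(x^k)$ and $D_h(x^k,y_k)$ equal the reported values, and that $\nabla h(y_k)-\nabla h(x^k)=\hat\xi-\hat\xi'$. By Lemma 2.2(i), all answers are correct for $(f,h)$ once we arrange that
$$\hat\xi-\hat\xi'=c_kg\quad\text{for every call }k.\tag{5.9}$$

*Step 3: the profiles.* We verify (5.9) coordinate by coordinate, by induction on the height. On $\mathcal S_k$ it is (5.8). If $\min I>k$, both sides vanish at $I$: for an internal node, $U_I=0$ and hence $\hat\xi_I=\hat\xi_I'=0$. It remains to consider an internal node $I$ of height $j$ and the calls $k\in I$. For these calls, $a_I'=T:=T_j$.

Each such call determines an *$s$-interval* with endpoints $\langle p_I,\hat\xi'\rangle$ and $\langle p_I,\hat\xi\rangle$, and an *$a$-interval* with endpoints $a_I(\xi')$ and $a_I(\xi)$. These depend only on data available when $\psi_I$ is chosen.

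The vector $p_I$ is supported on strict descendants of $I$. By induction and (5.3), the $s$-interval has length $c_k\langle p_I,g\rangle\le\varepsilon_j$. The gradient bound in (5.7) applies here as well, so the $a$-interval has length at most $2C\kappa_j\le\varepsilon_j$. There are at most $m^j$ calls in $I$. Each family of intervals therefore has total length at most $T$.

We can thus choose smooth functions $F,\Theta,\chi$ on $\mathbb R$ as follows.

- $0\le F'\le1$, $|F|\le2T$, and $F'=1$ on every $s$-interval.
- $0\le\Theta'\le1/T$, $\Theta=0$ below $10T$, $\Theta=1$ above $20T$, and $\Theta$ is constant on every $a$-interval.
- $-1/T\le\chi'\le0$, $\chi=1$ below $2T$, and $\chi=0$ above $4T$.

Then $\psi_I(s,a,a')=\delta F(s)\Theta(a)\chi(a')$ is a profile. By (5.3),
$$\hat\xi_I-\hat\xi_I'=\Theta(a_I(\xi'))\,\delta c_k\langle p_I,g\rangle=\Theta(a_I(\xi'))\,c_k\langle e_I,g\rangle.$$
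It remains to show that $a_I(\xi')\ge20T$ whenever $\langle e_I,g\rangle\ne0$.

In that case some piece $i\in I^+$ is active at $x^k$. Let $i_0=\min I$, and let $\mathcal B$ be the set of strict descendants of $I$ in $\mathcal S_k$. The vector $P_k(g_i-g_{i_0})$ is supported on $\mathcal B$ and has norm at most $4$. Comparing the two pieces gives
$$4\|P_{\mathcal B}x^k\|\ge K(i-i_0)\ge Km^{j-1}.$$

All nodes of $\mathcal S_k\setminus\mathcal B$ lie to the left of $I$. Hence $\Phi_{\mathcal S_k}$ depends on the coordinates in $\mathcal B$ only through $U_I=\Phi_{\mathcal B}$. In particular, $P_{\mathcal B}\nabla\Phi_{\mathcal S_k}$ vanishes wherever these coordinates vanish. Lemma 5.4 now gives
$$\|P_{\mathcal B}x^k\|\le C_0\|P_{\mathcal B}\xi'\|,\qquad U_I(\xi')\ge\tfrac\mu4\|P_{\mathcal B}\xi'\|^2.$$
By the choice of $K$,
$$a_I(\xi')\ge\kappa_j\sqrt{U_I(\xi')}\ge\frac{\delta\mu^{3/2}K}{8C_0m}\,T=20T.$$
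This proves (5.9).

*Step 4: the exponent.* The output is orthogonal to $g_{N+1}$, so $f(\hat x)\ge-K(N+1)\ge-Km^D/2$. Therefore
$$f(\hat x)-f_*\ge\frac{Km^D}2=\frac{R^2}{2K(m^D)^\beta},\qquad\beta=1+\frac{\log b}{\log m}<2.$$
Since $m^D\le4mN$, this is (5.1).

For any $L>1$, take $m=2$. Then $\mu=1$, and (5.6) implies (2.3) when $\delta$ is small enough. For large $L$, take $\delta=\delta_0$ and $m=\lfloor L/2\rfloor$ instead. Then $[\mu/2,C_0]\subset[1/L,L]$ and $b\le1+\delta_0^{-2}$, so $\beta=1+O(1/\log L)$. □

**Remark 5.5.** The pair $(f,h)$ depends on the method and on $N$. Each kernel is smooth, but Theorem 4.5 shows that, after normalizing $R=1$, these kernels cannot satisfy (2.4) with constants uniform in $N$ and in the method.

## 6. Conclusion

Among kernels with two-sided Hessian bounds, regularity of the Hessian decides whether proximal points alone support Güler's exponent. A Hölder bound of any order gives the exponent $2$, and an order above $1/2$ gives Güler's estimate itself for arbitrary parameters. Without such a bound, deterministic blind methods lose a power of $N$, and their exponent tends to that of the unaccelerated method as $L$ grows.

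We have not determined whether the subpolynomial factor in (4.7) is necessary for $\nu\le1/2$, or what the best exponent is for a given $L$. The lower bound is proved only for deterministic methods. Kernels such as the entropy, which violate (2.3), are outside the scope of the upper bounds.
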